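# COUNTING THE CONTACTS NEEDED TO RECOVER THE SYMMETRY PROJECTOR OF AN ANALYTIC OBSTACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event-conditioned symmetry recovery estimates a projector from simulator probes at one contact condition and reuses it at others. We ask how many conditions must be pooled before every null direction of the exact residual Gram is a true symmetry. We work with the candidate algebra $\mathfrak{se}(n)$, a connected real-analytic obstacle boundary in $\mathbb R^n$, and steps containing one nondegenerate impact whose time, point and normal are reported. One contact suffices only for spheres and hyperplanes. In the plane and in space, two generic contacts suffice for every obstacle in this class. For all $n\ge3$, $n-1$ generic contacts suffice, although the algebra has dimension $n(n+1)/2$. An ellipsoid with distinct axes needs exactly $n+1-\lfloor(\sqrt{8n+1}-1)/2\rfloor$ contacts, and fewer fail wherever they are placed. The worst-case number is therefore $2,2,3,4$ in dimensions two to five and $n-O(\sqrt n)$ in general, asymptotically twice what counting equations predicts.

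## 1 INTRODUCTION

An obstacle breaks some of the rigid-motion symmetries of a mechanical system and may preserve others. Anonymous (2027) recovers the surviving directions from paired simulator queries. Flow and event residuals define a Gram operator, and its low-defect eigenspace defines a projector. In that work, a projector recovered at one condition per geometry supplies a quotient for eight task conditions, saving 87.5% of the recovery calls.

The obstacles in that benchmark are circular. On any other curved planar obstacle, a single impact also gives a rank-one projector, whose pivot is the local center of curvature. This projector does not transfer to other contacts. Pooling several conditions removes false directions, so the number of contacts needed to remove them all sets the limit of geometry-level reuse.

Each contact imposes $n$ equations on $n(n+1)/2$ unknowns, which suggests that $\lceil(n+1)/2\rceil$ contacts should be enough. The difficulty is that the shape of an obstacle can make these equations dependent at every choice of contacts. We show that this happens for ellipsoids in five dimensions, and that no connected analytic obstacle in three dimensions defeats the count.

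For connected analytic obstacles and nondegenerate single impacts, our contributions are: (i) a proof that two generic contacts suffice in dimensions two and three, and that $n-1$ suffice for every $n\ge3$; (ii) the exact contact number of ellipsoids with distinct axes, which matches this upper bound for $n\le5$ and is within $\sqrt{2n}$ of it for all $n$; and (iii) a proof that, at generic contacts, false directions integrate to finite motions with exactly zero residual.

## 2 RELATED WORK

Linear tests for surface symmetry appear in reverse engineering and slippage analysis (Pottmann & Randrup, 1998; Gelfand & Guibas, 2004). Lie PCA and later null-space methods treat general manifolds and maps (Cahill et al., 2023; Otto et al., 2023; Hu et al., 2025). On a hypersurface, each sampled point and normal gives one equation, so an asymmetric obstacle requires $n(n+1)/2$ samples. A counterfactual probe also moves the contact point and therefore senses curvature, through standard contact kinematics (Montana, 1988). Oriented points are used for pose estimation by Grimson & Lozano-Pérez (1984) and Drost et al. (2010). Anonymous (2027) bounds the error relative to the pointwise null space. Our question is when pooled null spaces equal the symmetry algebra.

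By the lemma of Terracini (1911), this question concerns the secant varieties of the family of normal lines. The classical argument of Palatini (see Ådlandsvik, 1987) shows that every contact but the last removes at least two dimensions. This gives $1+\lceil n(n-1)/4\rceil$ contacts, and three in space, the best bound we know to follow from general results. Stronger secant bounds require smoothness or regularity hypotheses on a projective variety (Zak, 1993; Chiantini & Ciliberto, 2010), which we do not impose on the normal lines.

Two of our lemmas adapt this theory. Lemma 1 is in the spirit of the cone criteria of Ådlandsvik (1987; 1988). Lemma 4 is a real-analytic form of the characterization of Veronese varieties begun by Severi (1901) and treated locally by Griffiths & Harris (1979). We prove both directly. The steps specific to Euclidean obstacles are Lemmas 2 and 5. The ellipsoid calculation reduces to the dimension count of Ledermann (1937) in factor analysis (see Drton et al., 2007).

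## 3 METHOD

### 3.1 Contact null spaces

Throughout, $n\ge2$ and $S\subset\mathbb R^n$ is a connected, embedded, real-analytic hypersurface with unit normal field $\nu$. The candidate algebra $\mathfrak g=\mathfrak{se}(n)$ has dimension $d=n(n+1)/2$ and carries a fixed inner product. A generator $u=(\Omega,v)$, with $\Omega$ skew-symmetric, has velocity field and normal velocity

$$X_u(x)=\Omega x+v,\qquad f_u(x)=\langle X_u(x),\nu(x)\rangle. \tag{1}$$

The symmetry algebra is $\mathfrak s=\{u:f_u\equiv0\}$. If $S$ is closed, it is the Lie algebra of the rigid motions preserving $S$.

A *regular condition* is a state–action pair whose step contains one nondegenerate impact. The free dynamics and the impact law are smooth and equivariant, and otherwise arbitrary. Appendix A.1 gives the full model. Let $E(z)$ be the differential at $z$ of the stacked residuals of the endpoint and of the impact time, point and normal. Write $j_xf=(f(x),df_x)$.

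**Proposition 1** (Contact null space). *For a regular condition $z$ with contact point $x$,*

$$\ker E(z)=K(x):=\{u\in\mathfrak g:j_xf_u=0\}. \tag{2}$$

*This space contains $\mathfrak s$, has codimension $n$, and depends only on $x$ and on the normal and curvature of $S$ at $x$.*

With positive-definite channel weights $W_i$, the pooled Gram of $m$ conditions therefore satisfies

$$H=\sum_{i=1}^mE(z_i)^\top W_iE(z_i),\qquad \ker H=K(x_1,\dots,x_m):=\bigcap_iK(x_i). \tag{3}$$

Omitting channels can only enlarge the kernel, so our lower bounds also apply to flow-only Grams.

### 3.2 Sufficient and necessary numbers of contacts

The *contact number* $m(S)$ is the least $m$ for which some tuple has $K(x_1,\dots,x_m)=\mathfrak s$. By analyticity, equality then holds on an open set of tuples of full measure, which we call *generic*. It holds almost surely when the contact points have a joint density, even one supported on a small patch.

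**Theorem 1** (Sufficient contacts). *Every connected real-analytic hypersurface $S\subset\mathbb R^n$ satisfies*

$$m(S)\le\max\{2,\;n-1\}. \tag{4}$$

*Moreover, $m(S)=1$ if and only if $S$ is an open subset of a sphere or hyperplane.*

Let $c_n=\lfloor(\sqrt{8n+1}-1)/2\rfloor$, the largest integer $c$ with $c(c+1)/2\le n$.

**Theorem 2** (Ellipsoids). *Let $S\subset\mathbb R^n$ be an ellipsoid with distinct axis lengths. Then $\mathfrak s=0$. For $1\le m\le n+1$ and every choice of contact points,*

$$\dim K(x_1,\dots,x_m)\ge\max\left\{0,\binom{n+2-m}{2}-n\right\}, \tag{5}$$

*with equality for generic points. Hence $m(S)=n+1-c_n$.*

**Corollary 1** (Worst-case contact number). *The maximum $M_n$ of $m(S)$ over connected real-analytic hypersurfaces satisfies*

$$M_2=M_3=2,\quad M_4=3,\quad M_5=4,\qquad n+1-\sqrt{2n}<M_n\le n-1\quad(n\ge3). \tag{6}$$

The corollary follows from $c_2=1$, $c_3=c_4=c_5=2$ and $c_n<\sqrt{2n}$.

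The proof of Theorem 1 tracks how many dimensions each new contact removes. These increments never increase. A long sequence of increments forces a large space of functions $f_u$ whose ratios depend on few variables, and skew-symmetry limits the size of such a space. For $n\ge3$, this leaves $n,n-1,\dots,1$ as the only possible sequence of length at least $n$. That sequence would make the $f_u$ exactly the quadratic forms in $n$ functions, and we show that no hypersurface has this property.

### 3.3 Finite queries and finite motions

Let $P$ be the orthogonal projector onto $\mathfrak s$.

**Corollary 2** (Finite-query recovery). *Fix $m=\max\{2,n-1\}$ regular conditions with generic contact points, and a positive threshold below the smallest nonzero eigenvalue of $H$. Estimate each $E(z_i)$ by centered differences of radius $\epsilon$ along a basis of $\mathfrak g$, with simulator errors at most $\eta$. This takes $m(2d+1)$ calls, which is $14$ in the plane and $26$ in space. As $\epsilon^2+\eta/\epsilon\to0$, the low-defect projector satisfies*

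$$\|\widehat P-P\|_2=O(\epsilon^2+\eta/\epsilon). \tag{7}$$

*The constant depends on the system, the conditions and the weights.*

The failure with fewer contacts persists beyond linearization.

**Proposition 2** (Finite false symmetries). *Fix $m$ regular conditions with generic contact points. Near the identity, the rigid motions with exactly zero flow and event residuals at all $m$ conditions form a submanifold of $SE(n)$ with tangent space $K(x_1,\dots,x_m)$.*

## 4 EXAMPLES

### 4.1 One contact in the plane

At a point of nonzero curvature, $S$ and its osculating circle have the same $K(x)$. This line is spanned by rotation about the center of curvature. On the ellipse $(a\cos\theta,b\sin\theta)$ with $a\ne b$, every contact thus yields an exact rank-one projector with pivot

$$(a^2-b^2)\left(\frac{\cos^3\theta}{a},\,-\frac{\sin^3\theta}{b}\right), \tag{8}$$

although the ellipse has no continuous symmetry. A second generic contact gives a different pivot and reduces the rank to zero.

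More probes at the first condition need not help. The signed distances to $S$ and to its osculating circle agree to second order at $x$. Within distance $O(\epsilon)$, their values and gradients therefore differ by $O(\epsilon^2)$. By nondegeneracy of the impact, the two simulators differ by at most $C\epsilon^2$ on all probes of radius at most $\epsilon$, for small $\epsilon$. At that tolerance, no number of such probes can distinguish them in the worst case.

### 4.2 Higher dimensions

Table 1 compares the bounds. At $n=5$, three contacts give fifteen equations in fifteen unknowns, yet Eq. (5) shows that on an ellipsoid they always have a nonzero solution.

**Table 1: Bounds on the worst-case contact number $M_n$.**

| $n$ | $d$ | Equation count (lower) | Theorem 2 (lower) | Theorem 1 (upper) | Classical bound (upper) |
|---|---|---|---|---|---|
| 2 | 3 | 2 | **2** | **2** | 2 |
| 3 | 6 | 2 | **2** | **2** | 3 |
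| 4 | 10 | 3 | **3** | **3** | 4 |
| 5 | 15 | 3 | **4** | **4** | 6 |
| 10 | 55 | 6 | 7 | 9 | 24 |
| 100 | 5050 | 51 | 88 | 99 | 2476 |

## 5 DISCUSSION AND CONCLUSION

For connected analytic obstacles in the plane and in space, one additional generic impact turns a pointwise null space into the true symmetry algebra. That contact is necessary unless the obstacle is round or flat. Proposition 2 also gives a statement about pose estimation: two generic oriented points locally determine the pose of any connected analytic surface in space with $\mathfrak s=0$.

In higher dimensions, the worst case is asymptotic to $n$. We have not determined $M_n$ exactly for $n\ge6$, and it remains open whether ellipsoids are extremal there too.

## A DETAILED METHOD

### A.1 Impact model

The group $SE(n)$ acts smoothly on conditions $z$, which include the held action. The simulator is built from three equivariant maps, each smooth near the rollout under consideration:

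- the free flow $\varphi_t(z)$;
- the point $b(z,\nu)$ of the body whose outward normal is $-\nu$;
- the impact law $I(z,\nu)$.

This covers point masses, balls and positively curved parts of rigid bodies, with restitution and with friction away from changes of friction mode.

Let $\gamma$ be the signed distance to $S$ near the contact. The impact data $(t,x,\nu)\in(0,\Delta t)\times\mathbb R^n\times\mathbb S^{n-1}$ solve

$$b(\varphi_t(z),\nu)=x,\qquad \gamma(x)=0,\qquad \nabla\gamma(x)=\nu. \tag{9}$$

The last equation takes values in the sphere, so there are $2n$ equations in $2n$ unknowns. A condition is *regular* if their Jacobian is invertible and, at all nearby conditions, the continued solution is the only impact in the step. For a point mass, invertibility means that the impact is not grazing.

The endpoint is $\Phi(z)=\varphi_{\Delta t-t}(I(\varphi_t(z),\nu))$, and the simulator reports $\mathcal O(z)=(\Phi(z),t,x,\nu)$. A motion $g$ has zero residual if $g^{-1}\mathcal O(gz)=\mathcal O(z)$. The residual differential is

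$$E(z)u=\frac{\mathrm d}{\mathrm ds}\,e^{-su}\,\mathcal O(e^{su}z)\Big|_{s=0}. \tag{10}$$

This is the zero-radius limit of the flow and typed-event defects in Eqs. (22) and (28) of Anonymous (2027).

### A.2 Increments

Let $V=\{f_u:u\in\mathfrak g\}\cong\mathfrak g/\mathfrak s$. For a subspace $U\subseteq V$, put

$$U(x_1,\dots,x_m)=\{f\in U:j_{x_i}f=0\text{ for all }i\}.$$

An analytic matrix on the connected manifold $S^m$ has its maximal rank outside the zero set of a nonzero analytic function, which is closed and null. Hence this subspace attains its minimal dimension $r_m(U)$ at generic tuples. Define the *increments* and the *length* of $U$ by

$$\delta_m(U)=r_{m-1}(U)-r_m(U),\qquad m(U)=\min\{m:r_m(U)=0\}. \tag{11}$$

Thus $m(S)=m(V)$. We call $\delta_1(U)$ the *jet rank* of $U$.

At generic points, $\delta_{m+1}=\dim j_xU(x_1,\dots,x_m)$. The increments are therefore nonincreasing, and they are positive until $r_m=0$. By Fubini's theorem, $U(x_1,\dots,x_m)$ has increments $\delta_{m+1},\delta_{m+2},\dots$ for almost every tuple.

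### A.3 Scope and limitations

Analyticity lets local data determine the whole boundary. Without it, any fixed number of random contacts can miss a small bump on a sphere. We give no uniform lower bound on the eigengap of $H$. Rewards are not modeled and must be checked separately. The model does not cover the sustained, preloaded contact in the orbital benchmark of Anonymous (2027), and our results do not contradict those experiments.

## B PROOFS

### B.1 Proofs of Propositions 1 and 2 and Corollary 2

*Proof of Proposition 1.* By equivariance, $g^{-1}\mathcal O(gz)$ is the output from the fixed condition $z$ against the obstacle $g^{-1}S$, whose signed distance is $\gamma\circ g$. For $g=e^{su}$, the derivative of this function at $s=0$ is $\dot\gamma=\langle\nabla\gamma,X_u\rangle$.

For $y\in S$ and small $r$, skew-symmetry gives $\dot\gamma(y+r\nu(y))=f_u(y)$. So $\dot\gamma(x)=f_u(x)$, and $\nabla\dot\gamma(x)$ is the tangential gradient of $f_u$. The Jacobian of Eq. (9) is invertible, so $(t,x,\nu)$ has zero derivative exactly when $j_xf_u=0$. For fixed $z$, the endpoint is a smooth function of $(t,\nu)$, and its derivative then vanishes too. This proves Eq. (2).

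For $w\in T_xS$,

$$df_u(w)=\langle\Omega w,\nu\rangle+\langle X_u(x),d\nu(w)\rangle. \tag{12}$$

This shows the stated dependence on $S$. Translation along $\nu(x)$ has jet $(1,0)$, and rotations fixing $x$ realize every jet with value zero. The codimension is therefore $n$. □

*Proof of Proposition 2.* Let $R_g$ be the rotational part of $g$. The residuals vanish exactly when the original impact data solve Eq. (9) for $g^{-1}S$. This means that $gx_i\in S$ and $\nu(gx_i)=R_g\nu(x_i)$ for all $i$. Define on $SE(n)\times S^m$

$$\Psi(g,y_1,\dots,y_m)=\big(g^{-1}y_i,\;R_g^{-1}\nu(y_i)\big)_{i\le m}.$$

Vary $g$ as $e^{su}g$ and $y_i$ with velocity $w_i$. The derivative of $\Psi$ vanishes exactly when $w_i=X_u(y_i)$ and $d\nu(w_i)=\Omega\nu(y_i)$. By Eq. (12) and the symmetry of $d\nu$, this kernel is isomorphic to $K(y_1,\dots,y_m)$.

Near a generic tuple the kernel has constant dimension. By the constant rank theorem, the fiber through $(\mathrm{id},x_1,\dots,x_m)$ is locally a manifold. On it $y_i=gx_i$, so projection to $SE(n)$ embeds it as the required set. □

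*Proof of Corollary 2.* Theorem 1 gives $\ker H=\mathfrak s$. Taylor's theorem bounds each column error by $O(\epsilon^2+\eta/\epsilon)$, so $\|\widehat H-H\|_2$ has the same order. Once this error is small, Weyl's inequality shows that the threshold selects the correct rank. The Davis–Kahan theorem then bounds the projector error by $\|\widehat H-H\|_2/(\Delta-\|\widehat H-H\|_2)$, where $\Delta$ is the smallest nonzero eigenvalue of $H$. □

### B.2 Reduction to one increment sequence

In Appendices B.2–B.4, $n\ge3$ and $S$ is not contained in a sphere or hyperplane. Its shape operator is then non-scalar at generic points.

**Lemma 1** (Repeated increments). *If $k\ge2$ and $\delta_{k-1}(U)=\delta_k(U)=\delta$, then some subspace $U'\subseteq U$ has jet rank $\delta$ and dimension $k\delta+r_k(U)$.*

*Proof.* At generic points, $j_xU(x_1,\dots,x_{k-1})$ has dimension $\delta$. Omitting any one $x_i$ gives a space that contains it and also has dimension $\delta$, so the two are equal.

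Consequently, for a generic $(k-2)$-tuple $\mathbf x$, the space $j_xU(\mathbf x)$ is unchanged when one entry is replaced by a new generic point. Replacing the entries one at a time shows that, almost everywhere, it equals a space $B_x$ depending only on $x$.

Let $U'$ be the span of $U(\mathbf x)$ over all tuples for which $j_xU(\mathbf x)=B_x$ at almost every $x$. These tuples have full measure, and finitely many of them span $U'$. Hence $j_xU'=B_x$ almost everywhere, and $\delta_1(U')=\delta$.

For these tuples, $U(\mathbf x)\subseteq U'\subseteq U$, so $U'(\mathbf x)=U(\mathbf x)$. Thus $r_m(U')=r_m(U)$ for $m\ge k-2$, and $\delta_k(U')=\delta$. By monotonicity, the first $k$ increments of $U'$ all equal $\delta$. □

**Lemma 2** (Dimension from jet rank). *If $U\subseteq V$ has jet rank $\delta$ with $1\le\delta\le n-1$, then*

$$\dim U<n\delta-\binom\delta2. \tag{13}$$

*Proof.* Choose a point $x$ where the shape operator is non-scalar, $\dim j_xU=\delta$, and some $f_0\in U$ is nonzero. Near $x$, the differentials of the ratios $f/f_0$, $f\in U$, span a space of constant dimension $\delta-1$. If $\delta=1$, the ratios are constant, so $\dim U=1<n$ by analyticity.

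Let $\delta\ge2$. By the constant rank theorem, there are analytic functions $t_1,\dots,t_{\delta-1}$, vanishing at $x$ and with independent differentials, such that each $f\in U$ is locally $f_0\,\psi_f(t_1,\dots,t_{\delta-1})$ with $\psi_f$ analytic.

Move $x$ to the origin and write $S$ as a graph over $T=T_xS$ of

$$h(y)=h_2(y)+h_3(y)+\cdots,\qquad h_2(y)=\tfrac12\langle Ay,y\rangle, \tag{14}$$

with $h_k$ homogeneous of degree $k$. Let $N\subset T$ be spanned by the gradients of the $t_i$ at $0$, and let $F$ be its orthogonal complement in $T$. Their dimensions $\delta-1$ and $n-\delta$ are positive. The representation of $f$ gives:

(∗) The lowest-order homogeneous part of any nonzero $f\in U$ depends only on the $N$-component of $y$.

We now impose linear conditions on $\widetilde U=\{u:f_u\in U\}$ that force $u\in\mathfrak s$. Their number bounds $\dim\widetilde U-\dim\mathfrak s=\dim U$.

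*First conditions.* Require that $j_xf_u=0$ and that the tangential part of $X_u(x)$ vanish. These are at most $\delta+n-1$ conditions. They give $v=0$ and, by Eq. (12), $\Omega\nu(x)=0$. So $\Omega$ is a skew map of $T$, and

$$f_u=-\frac{D_\Omega h}{\sqrt{1+|\nabla h|^2}},\qquad D_\Omega=\langle\Omega y,\nabla\rangle. \tag{15}$$

The quadratic part of $f_u$ is $-\langle\Omega y,Ay\rangle=-\tfrac12\langle(A\Omega-\Omega A)y,y\rangle$. By (∗),

$$(A\Omega-\Omega A)F=0. \tag{16}$$

*Second conditions.* Require $\Omega N=0$. This sets $\binom{\delta-1}{2}+(\delta-1)(n-\delta)$ entries of $\Omega$ to zero. At least one of these conditions is redundant, because there are fixed nonzero $e\in F$ and $w\in N$ for which Eq. (16) implies $\langle\Omega e,w\rangle=0$.

- If $F$ is not $A$-invariant, some eigenvector $e$ of the compression of $A$ to $F$ has $Ae=\kappa e+w$ with $0\ne w\in N$. Then $0=\langle\Omega e,Ae\rangle=\langle\Omega e,w\rangle$.
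- If $F$ is $A$-invariant, so is $N$. As $A$ is non-scalar, there are eigenvectors $e\in F$ and $w\in N$ with eigenvalues $\kappa_e\ne\kappa_w$. Then $0=\langle(A\Omega-\Omega A)e,w\rangle=(\kappa_w-\kappa_e)\langle\Omega e,w\rangle$.

The total number of conditions is thus at most

$$\delta+n-1+\binom{\delta-1}2+(\delta-1)(n-\delta)-1=n\delta-\binom\delta2-1.$$

*The conditions force symmetry.* Suppose they hold and $f_u\ne0$. Since $D_\Omega$ preserves degree, the lowest-order part of $f_u$ is $-p$, where $p=D_\Omega h_k\ne0$ for some $k$. By (∗) and $\Omega N=0$, the rotations $e^{s\Omega}$ preserve $p$, so $D_\Omega p=0$. Integrating over the unit sphere of $T$ gives

$$\int p^2=\int p\,D_\Omega h_k=-\int(D_\Omega p)\,h_k=0,$$

a contradiction. □

**Lemma 3** (The only long sequence). *If $U\subseteq V$ has length at least $n$, then $U=V$, $\dim V=d$, and the increments are $n,n-1,\dots,1$.*

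*Proof.* Let $M=m(U)$. Let $k\le M$ be the largest index with $\delta_{k-1}=\delta_k$, or $k=1$ if there is none. Put $\delta=\delta_k$ and $q=M-k$. The last $q$ increments are distinct positive integers below $\delta$. So $q\le\delta-1$ and $r_k\ge q(q+1)/2$.

Take $U'$ from Lemma 1, or $U'=U$ if $k=1$. It has jet rank $\delta$, and

$$\dim U'=k\delta+r_k\ge M\delta-\sum_{i=1}^q(\delta-i)\ge n\delta-\binom\delta2. \tag{17}$$

Lemma 2 forces $\delta=n$. The right side is then $d$, so equality holds throughout and $U'=U=V$. Equality in the last step requires $M=n$ and $q=n-1$. Thus $k=1$, and the $n$ increments decrease strictly from $n$. □

### B.3 Quadratic structure

**Lemma 4** (Quadratic structure). *If $m(S)\ge n$, then on some open subset of $S$ there are positive analytic functions $\xi_1,\dots,\xi_n$, with pointwise independent jets, such that the products $\xi_i\xi_j$, $i\le j$, form a basis of $V$.*

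*Proof.* By Lemma 3, $V$ has increments $n,\dots,1$, and no proper subspace has length at least $n$.

*Step 1: an adapted basis.* Let $J_x\subset V^*$ be the annihilator of $V(x)$. It has dimension $n$. Generically $\dim(J_x+J_y)=2n-1$, so $e(x,y)=J_x\cap J_y$ is a line. If $\Pi_x$ is the orthogonal projector onto $J_x$ in a fixed inner product, this line is the range of the analytic matrix $\operatorname{adj}(2I-\Pi_x-\Pi_y)$. Hence $e(x,x_1)+\dots+e(x,x_m)$ has a generic dimension $s_m$, with $s_1=1$.

Suppose $s_n<n$. Then $s_{m+1}=s_m$ for some $m\le n-1$, so generically

$$e(x,y)\subseteq\sum_{i\le m}e(x,x_i)\subseteq\sum_{i\le n-1}J_{x_i}.$$

By Fubini's theorem, we can fix $(x,y)$ so that this holds for almost every tuple. The hyperplane of $V$ annihilated by $e(x,y)$ then contains the nonzero space $V(x_1,\dots,x_{n-1})$ for almost every tuple. Its length is at least $n$, a contradiction. So $s_n=n$.

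Choose generic points $x_0,\dots,x_n$. Each $J_{x_i}$ is spanned by the lines $e(x_i,x_j)$, $j\ne i$, and the $J_{x_i}$ span $V^*$. There are exactly $d$ of these lines, so they give a basis of $V^*$. Write $f_{ij}=f_{ji}$ for the dual basis of $V$, and put $f_i=f_{0i}$. For $\mathcal I\subseteq\{1,\dots,n\}$,

$$V_{\mathcal I}:=\operatorname{span}\{f_i,f_{ij}:i,j\in\mathcal I\}=V(x_l:1\le l\le n,\ l\notin\mathcal I) \tag{18}$$

has increments $|\mathcal I|,\dots,1$.

*Step 2: pairs.* Work on a small open set where every $f_i$ and every $d(f_i/f_j)$, $i\ne j$, is nonzero. Change signs so that $f_i>0$. Since $V_{\{i,j\}}$ has jet rank two, $f_{ij}=G_{ij}(f_i,f_j)$ with $G_{ij}$ analytic and homogeneous of degree one. It is nonlinear because $f_i,f_j,f_{ij}$ are independent.

Let $\alpha_{ij}$ and $\alpha_{ji}$ be its partial derivatives in $f_i$ and $f_j$. Both are functions of $s=\log(f_i/f_j)$, and Euler's identity gives

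$$j_xf_{ij}=\alpha_{ij}\,j_xf_i+\alpha_{ji}\,j_xf_j,\qquad \frac{\mathrm d\alpha_{ji}}{\mathrm ds}=-e^s\,\frac{\mathrm d\alpha_{ij}}{\mathrm ds}. \tag{19}$$

Shrink the open set so that these derivatives never vanish. The jets $j_xf_1,\dots,j_xf_n$ span the $n$-dimensional space $j_xV$. They are therefore independent, and the functions $\log(f_i/f_n)$, $i<n$, are local coordinates.

*Step 3: triples.* Take any three indices, written $1,2,3$. The space $V_{\{1,2,3\}}(x)$ has the basis $f_{ij}-\alpha_{ij}(x)f_i-\alpha_{ji}(x)f_j$, $i<j\le3$. The jets of these functions at $y$ are

$$\beta_{ij}\,j_yf_i+\beta_{ji}\,j_yf_j,\qquad \beta_{ij}=\alpha_{ij}(y)-\alpha_{ij}(x).$$

They are dependent because $r_2(V_{\{1,2,3\}})=1$. Their determinant gives

$$\beta_{12}\beta_{23}\beta_{31}+\beta_{21}\beta_{32}\beta_{13}=0. \tag{20}$$

Regard $\sigma_{ij}=-\beta_{ji}/\beta_{ij}$ as a function of the values $(s,t)$ of $\log(f_i/f_j)$ at $x$ and $y$. As a ratio of divided differences, it extends analytically across $s=t$. By Eq. (19), it is positive and symmetric, with $\sigma_{ij}(s,s)=e^s$. Equation (20) becomes

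$$\log\sigma_{12}(p)+\log\sigma_{23}(p')+\log\sigma_{31}(-p-p')=0$$

for $(p,p')$ in an open subset of $\mathbb R^2\times\mathbb R^2$. Differentiating once in $p$ and once in $p'$ shows that $\log\sigma_{31}$ is affine. The same holds for the other two. Symmetry and the diagonal values now give $\sigma_{12}(s,t)=e^{(s+t)/2}$, that is,

$$\alpha_{21}(t)-\alpha_{21}(s)=-e^{(s+t)/2}\big(\alpha_{12}(t)-\alpha_{12}(s)\big).$$

Differentiating in $t$ and using Eq. (19) yields

$$\alpha_{12}(t)-\alpha_{12}(s)=2\alpha_{12}'(t)\big(e^{(t-s)/2}-1\big).$$

Fixing $t$, we get $\alpha_{12}(s)=a+be^{-s/2}$ with $b\ne0$, and hence $\alpha_{21}(s)=a'+be^{s/2}$. Euler's identity gives

$$f_{12}=af_1+a'f_2+2b\sqrt{f_1f_2}.$$

Every pair of indices lies in a triple, so $\xi_i=\sqrt{f_i}$ has the required properties. □

### B.4 Exclusion of quadratic structure

**Lemma 5** (No quadratic obstacle). *For $n\ge3$, no real hypersurface satisfies the conclusion of Lemma 4.*

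*Proof.* Suppose one does. Then $\dim V=d$, so $\mathfrak s=0$.

*Case $n\ge4$.* At any point $x$ of the open set, use the graph (14) in principal coordinates, with $h_2=\frac12\sum\kappa_iy_i^2$. The linear combinations of the $\xi_i$ that vanish at $x$ have a basis with linear parts $y_1,\dots,y_{n-1}$. Multiply this basis by $(1+|\nabla h|^2)^{1/4}$ to obtain

$$\ell_i=y_i+Q_i(y)+O(|y|^3),$$

with $Q_i$ quadratic. For $f\in V(x)$, the function $\sqrt{1+|\nabla h|^2}\,f$ is a quadratic form in the $\ell_i$, determined by its second-order part. Applying this to the coordinate rotations in Eq. (15) gives

$$y_i\partial_jh-y_j\partial_ih=(\kappa_j-\kappa_i)\,\ell_i\ell_j\qquad(i\ne j). \tag{21}$$

The left side is not identically zero because $\mathfrak s=0$. So the $\kappa_i$ are distinct.

Compare cubic terms and set $y_j=0$. This gives $\partial_jh_3=(\kappa_j-\kappa_i)Q_j$ on that hyperplane. Since $n-1\ge3$, there are two choices of $i$, with different $\kappa_i$. Hence $\partial_jh_3=0$ on $y_j=0$. No monomial of $h_3$ can then contain a variable to the first power, so $\partial_i\partial_j\partial_kh(0)=0$ whenever $i\ne j$.

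These third derivatives are the components of the covariant derivative of the shape operator at $x$. For a local orthonormal principal frame $e_1,\dots,e_{n-1}$, differentiating $Ae_i=\kappa_ie_i$ gives

$$(\kappa_i-\kappa_j)\langle\nabla_{e_k}e_i,e_j\rangle=\langle(\nabla_{e_k}A)e_i,e_j\rangle=0\qquad(i\ne j).$$

This holds throughout the open set, so the frame is parallel and the metric is flat. The Gauss equation gives $\kappa_i\kappa_j=0$ for all $i\ne j$. But two of three distinct numbers must be nonzero, a contradiction.

*Case $n=3$.* The six components of $(\nu,x\times\nu)$ form a basis of $V$. There is therefore a linear isomorphism $\Sigma\mapsto(p(\Sigma),\mu(\Sigma))$ from symmetric $3\times3$ matrices to $\mathbb R^6$ with

$$(\nu,x\times\nu)=\big(p(\xi\xi^\top),\mu(\xi\xi^\top)\big)\qquad\text{at }\xi=\xi(x).$$

The quadratic form $\mathcal K(\Sigma)=\langle p(\Sigma),\mu(\Sigma)\rangle$ is nondegenerate. The positive multiples of the vectors $\xi(x)$ fill an open cone, on which $\mathcal K(\xi\xi^\top)=0$. This identity thus holds for all $\xi\in\mathbb R^3$.

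Substituting $\Sigma=\xi\xi^\top$ maps quadratic forms in $\Sigma$ onto quartics in $\xi$. The kernel has dimension $21-15=6$ and is spanned by the entries of $\operatorname{adj}\Sigma$. So $\mathcal K(\Sigma)=\operatorname{tr}(C\operatorname{adj}\Sigma)$ for a symmetric matrix $C$. After an orthogonal change of $\xi$ that diagonalizes $C$,

$$\mathcal K=k_1(\Sigma_{22}\Sigma_{33}-\Sigma_{23}^2)+k_2(\Sigma_{11}\Sigma_{33}-\Sigma_{13}^2)+k_3(\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2).$$

Nondegeneracy makes every $k_i$ nonzero. Two have the same sign, say $k_1$ and $k_2$.

From now on regard $p$ and $\mu$ as quadratic functions of $\xi$. For $w\in\mathbb R^2\times\{0\}$, put

$$q_\xi(w)=\langle dp_\xi(w),d\mu_\xi(w)\rangle=\mathcal K(\xi w^\top+w\xi^\top). \tag{22}$$

At $\xi=(0,0,1)$ this is the definite form $-k_1w_2^2-k_2w_1^2$. Choose a nearby $\xi_*$ at which $q_{\xi_*}$ is still definite and $p(\xi_*)\ne0$.

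Where $p\ne0$, define $e=p/|p|$ and $c=p\times\mu/|p|^2$. On the original cone, $e=\nu$ and $c=x-\langle x,\nu\rangle\nu$. Symmetry of the shape operator gives there

$$\langle dc(w),de(w')\rangle=\langle dc(w'),de(w)\rangle. \tag{23}$$

After multiplication by $|p|$, this is an identity between rational functions of $\xi$. It therefore holds at $\xi_*$ as well.

Since $\langle p,\mu\rangle=0$, we have $\mu=c\times p$, and so

$$q_\xi(w)=|p|^2\det\big(de(w),dc(w),e\big).$$

At $\xi_*$, definiteness makes $de$ an isomorphism from $\mathbb R^2\times\{0\}$ onto $e^\perp$. By Eq. (23), the map that sends $de(w)$ to the projection of $dc(w)$ on $e^\perp$ is symmetric. It has a real eigenvector $de(w)$, and the determinant vanishes at this $w\ne0$. This contradicts definiteness. □

### B.5 Proof of Theorem 1

*Proof.* By Proposition 1, $m(S)=1$ exactly when $\dim\mathfrak s=d-n=\binom n2$. Spheres and hyperplanes have this property.

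Conversely, suppose $K(x)=\mathfrak s$ for all $x$. If $n\ge3$, then $K(x)$ contains every rotation of $T_xS$ about $x$. By Eq. (15), the shape operator commutes with all of them and is scalar. So $S$ lies in a sphere or hyperplane. If $n=2$, a nonzero field $X_u$ is tangent to $S$, so $S$ lies in a circle or line.

For $n=2$, we have $r_1(V)\le1$, and hence $m(S)\le2$. For $n\ge3$ and $S$ not contained in a sphere or hyperplane, Lemmas 4 and 5 exclude $m(S)\ge n$. □

### B.6 Proof of Theorem 2

*Proof.* Write $S=\{x:x^\top\Lambda x=1\}$, where $\Lambda=\operatorname{diag}(a_1,\dots,a_n)$ has distinct positive entries. Put $\hat x=(1,x)$ and $D=\operatorname{diag}(-1,a_1,\dots,a_n)$, with indices $0,\dots,n$. Then

$$|\Lambda x|\,f_u(x)=\sum_{i<j}(a_i-a_j)\Omega_{ij}x_ix_j+\sum_ia_iv_ix_i=\hat x^\top Y_u\hat x, \tag{24}$$

where subscripts denote coordinates. The map $u\mapsto Y_u$ is an isomorphism from $\mathfrak g$ onto the symmetric $(n+1)\times(n+1)$ matrices with zero diagonal.

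The condition $j_xf_u=0$ says that $Y_u\hat x$ is orthogonal to $\hat x$ and to $\{0\}\times T_xS$. These span $(D\hat x)^\perp$. So $u\in K(x_1,\dots,x_m)$ exactly when $Y_u\hat x_i=\lambda_iD\hat x_i$ for some scalars $\lambda_i$.

Symmetry of $Y_u$ gives $(\lambda_i-\lambda_j)\hat x_i^\top D\hat x_j=0$. For distinct points, $\hat x_i^\top D\hat x_j=x_i^\top\Lambda x_j-1<0$ by Cauchy–Schwarz. All $\lambda_i$ therefore equal one number $\lambda$. Setting $Z=Y_u-\lambda D$ gives

$$K(x_1,\dots,x_m)\cong\{Z=Z^\top:\ Z\hat x_i=0\ (i\le m),\ \ Z_{kk}+a_kZ_{00}=0\ (1\le k\le n)\}. \tag{25}$$

The inverse map deletes the diagonal of $Z$, which is a multiple of $D$.

Put $c=n+1-m$. The symmetric matrices annihilating all $\hat x_i$ form a space of dimension at least $\binom{c+1}2$. Equation (25) adds $n$ conditions, which proves Eq. (5) for every tuple.

For generic equality, one tuple attaining it is enough. The case $m=1$ is Proposition 1, and for $m=n+1$ we take independent $\hat x_i$. Let $2\le m\le n$. Every $m$-dimensional subspace containing $(1,x)$ for an interior point $x$ of the ellipsoid is spanned by $m$ lifted boundary points, and these subspaces form a nonempty open set.

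Let the columns of $B\in\mathbb R^{(n+1)\times c}$ span the orthogonal complement of such a subspace. Then $B$ ranges over a nonempty open set of matrices. Write its rows as $b_0^\top,\dots,b_n^\top$. We have $Z=BMB^\top$ with $M$ symmetric, and the remaining conditions are

$$\langle M,\;b_kb_k^\top+a_kb_0b_0^\top\rangle=0,\qquad k=1,\dots,n. \tag{26}$$

Rank-one matrices span the symmetric matrices. With $b_0=0$ and suitable $b_1,\dots,b_n$, system (26) therefore has rank $\min\{n,\binom{c+1}2\}$. A corresponding minor is a nonzero polynomial in $B$, so it is nonzero somewhere in our open set. This gives equality in Eq. (5).

The generic kernel vanishes exactly when $\binom{c+1}2\le n$, that is, when $m\ge n+1-c_n$. In particular, $\mathfrak s=0$. □
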